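\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\mix}{\mathrm{mix}}

\title{Finite-Time Analysis of Asynchronous Q-learning\\
under Diminishing Step-Size from an Averaging View}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When Q-learning runs along a single trajectory, each observation is correlated
with the iterate that it updates. Lim and Lee proved that the expected error of
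the last iterate is nevertheless $\mathcal{O}(\sqrt{\log k/k})$, for a
diminishing step-size that does not depend on the mixing time. We give a short
proof of their theorem in which this correlation never has to be estimated. A
change of variables bounds the error, on every sample path, by the error in the
empirical frequencies of the transitions. These frequencies do not depend on the
iterates, so one variance computation is the only probabilistic step. The proof
needs no comparison system, smoothed Lyapunov function, coupling, Poisson
equation or concentration inequality. It treats i.i.d.\ and Markovian
observations together, needs no burn-in, and improves the dependence of the
original bound on the problem parameters.
\end{abstract}

\section{Introduction}

Reinforcement learning seeks good decisions from observed transitions, without a
model of the environment. Q-learning~\cite{watkins} is one of its basic
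algorithms. Its almost sure convergence has been understood since the
1990s~\cite{watkins,tsitsiklis}, and attention has since moved to the error after
finitely many steps.

Our starting point is the main theorem of Lim and Lee~\cite[Theorem~7.3]{limlee}.
It gives an explicit $\mathcal{O}(\sqrt{\log k/k})$ bound on
$\E\|Q_k-Q^*\|_\infty$ under Markovian observations, with a step-size chosen
independently of the mixing time. A proof of such a bound faces two obstacles.
\begin{enumerate}
\item The mean update is nonlinear, and it contracts in the maximum norm, which
is not smooth.
\item The noise at time $k$ is a function of both the observation and $Q_k$.
These are correlated, so the noise is biased.
\end{enumerate}
An elementary way around the first obstacle is known: subtract from $Q_k$ a
running average of the past noise terms~\cite{bravo,chandak}. The second is
usually handled by a separate and longer argument. We show that one subtraction
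removes both, provided that the past noise terms are all evaluated \emph{at the
current iterate}. Their average then depends on the observations only through
the weighted frequency of each transition.

\paragraph{Contributions}
\begin{enumerate}[1)]
\item We prove a deterministic inequality that bounds the error of Q-learning by
the error in the transition frequencies (Proposition~\ref{prop:path}). A variance
bound and a scalar induction turn it into a finite-time bound for a general class
of step-sizes (Theorem~\ref{thm:general}).
\item Substituting the step-size of~\cite{limlee} gives the main theorem of that
paper, for all $k\ge0$, with an explicit constant and smaller exponents
(Theorem~\ref{thm:main}). Its i.i.d.\ theorem follows from the same formula.
Like the original proof, ours uses step-sizes that are at most one. The appendix
shows that without this condition the theorem still holds with a
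problem-dependent constant, but is false with an absolute one.
\end{enumerate}

\paragraph{Related Works}
\begin{enumerate}
\item Diminishing step-sizes: Qu and Wierman~\cite{qu} use an error decomposition
with shifted martingales. Chen et al.~\cite{chen} combine a generalized Moreau
envelope with conditioning on a delayed iterate. Lim and Lee~\cite{limlee} use
comparison systems and the coupling lemma of~\cite{bhandari}. The
works~\cite{haque,chb} use the Poisson equation, which also removes the logarithm
from the rate.

\item Constant step-sizes: Lee~\cite{lee} gives a direct switching system
analysis, with a Poisson equation for the Markovian case. Sharp sample
complexities are proved by Li et al.~\cite{li} and Peng~\cite{peng}.

\item Noise averaging: Auxiliary recursions driven by the noise appear
in~\cite{tsitsiklis,wainwright}, and Bravo and Cominetti~\cite{bravo} use one for
nonexpansive maps. The closest work to ours is that of Chandak~\cite{chandak},
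who obtains in this way an elementary analysis of contractive stochastic
approximation with martingale difference noise. We follow the outline of that
analysis, with a different correction term.

\item Averaging theory: Correcting the state by a filtered perturbation,
evaluated at the current state, is a classical device for differential
equations~\cite[Chapter~10]{khalil} and adaptive systems~\cite{bai}. The
perturbed state method~\cite{kushner} is a relative. Our change of variables is
of this kind. What we add is the observation that, for tabular Q-learning, it
reduces the whole finite-time analysis to the variance of a frequency vector.
\end{enumerate}

The remaining sections proceed in this order.
\begin{enumerate}
\item Section~\ref{sec:prelim} fixes the setting.
\item Sections~\ref{sec:avg}--\ref{sec:orig} prove the general bound.
\item Section~\ref{sec:main} deduces the theorems of~\cite{limlee} and compares
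the proofs, and Section~\ref{sec:concl} concludes.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $\|\cdot\|_q$ for the $\ell_q$ norm and for the matrix norm it induces.
Distributions on finite sets are identified with vectors, so the basis vector
$e_o$ is the point mass at $o$. The total variation distance $d_{\mathrm{TV}}$ is
half the $\ell_1$ distance.

\subsection{Markov decision process}
Let $\cS$ and $\cA$ be finite state and action spaces, $P(s'|s,a)$ the transition
probabilities and $\gamma\in(0,1)$ the discount factor. Let
$\Omega:=\cS\times\cA\times\cS$ be the set of transitions, let
$r:\Omega\to[-1,1]$ be the reward, and put
\[
n:=|\cS||\cA|,\qquad N:=|\Omega|\le n^2 .
\]
The optimal Q-function $Q^*\in\R^n$ solves the Bellman equation
\begin{equation}\label{eq:bellman}
Q^*(s,a)=\sum_{s'}P(s'|s,a)\Big(r(s,a,s')+\gamma\max_{a'}Q^*(s',a')\Big).
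\end{equation}

\subsection{Observation models}
The algorithm receives transitions $o_0,o_1,\ldots\in\Omega$. Each of the two
models below comes with a positive distribution $d$ on $\cS\times\cA$. Its
smallest and largest entries are $d_{\min}$ and $d_{\max}$, and we set
\[
p(s,a,s'):=d(s,a)P(s'|s,a),\qquad \lambda:=(1-\gamma)d_{\min}\in(0,1).
\]
\begin{enumerate}
\item Markovian model: $o_k=(s_k,a_k,s_{k+1})$ comes from one trajectory of a
fixed behavior policy, with an arbitrary initial distribution. The chain
$(s_k,a_k)$ is irreducible and aperiodic, and $d$ is its stationary distribution.
Let
\[
\Delta_l:=\max_{(s,a)}\,
d_{\mathrm{TV}}\big(\mathbb{P}[(s_l,a_l)=\cdot\mid (s_0,a_0)=(s,a)],\,d\big).
\]
There are $m>0$ and $\rho\in(0,1)$ with $\Delta_l\le m\rho^l$ for all
$l$~\cite[Theorem~4.9]{levin}. The mixing time is
$\tau^{\mix}(c):=\min\{l\in\mathbb{N}: m\rho^l\le c\}$.
\item I.i.d.\ model: the $o_k$ are independent with law $p$. Here we put
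$\Delta_l:=0$.
\end{enumerate}
In both models, define the bounded nondecreasing sequence
\[
\Gamma_k:=1+2\sum_{l=0}^{k-1}\Delta_l .
\]

\subsection{Q-learning in operator form}
For $o=(s,a,s')$, let $F_o(Q)$ be the vector obtained from $Q$ by overwriting its
entry $(s,a)$ with $r(o)+\gamma\max_{a'}Q(s',a')$. Asynchronous Q-learning,
started from a fixed $Q_0$, is the recursion
\begin{equation}\label{eq:q}
Q_{k+1}=(1-\alpha_k)Q_k+\alpha_kF_{o_k}(Q_k).
\end{equation}

\begin{assumption}\label{ass:step}
The step-sizes are deterministic, $0<\alpha_0\le1$, and
\[
(1-\lambda\alpha_k/2)\,\alpha_k\le\alpha_{k+1}\le\alpha_k
\qquad\text{for all }k\ge0 .
\]
\end{assumption}
This holds for $\alpha_k=\theta/(k+\xi)$ whenever $2/\lambda\le\theta\le\xi$,
because then $\alpha_{k+1}/\alpha_k\ge1-1/(k+\xi)\ge1-\lambda\alpha_k/2$. It also
holds for constant step-sizes in $(0,1]$. We impose it through
Section~\ref{sec:orig}.

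Extend $F$ linearly in its subscript, and fix a radius:
\[
F_z(Q):=\sum_{o\in\Omega}z(o)F_o(Q)\quad\text{for }z\in\R^\Omega,
\qquad M:=\max\Big\{\|Q_0\|_\infty,\frac1{1-\gamma}\Big\}.
\]
In particular, $F_p$ is the mean update. The following facts are standard; see,
for example,~\cite{chen}.

\begin{lemma}\label{lem:basic}
For all $z\in\R^\Omega$, $Q,Q'\in\R^n$ and $k\ge0$:
\begin{enumerate}[1)]
\item $\|F_z(Q)-F_z(Q')\|_\infty\le\|z\|_1\|Q-Q'\|_\infty$;
\item $\|F_z(Q_k)\|_\infty\le M\|z\|_1$ and
$\|Q_{k+1}-Q_k\|_\infty\le2M\alpha_k$;
\item $\|F_p(Q)-Q^*\|_\infty\le(1-\lambda)\|Q-Q^*\|_\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each $F_o$ is nonexpansive in $\|\cdot\|_\infty$, which gives 1). Since
$1+\gamma M\le M$, each $F_o$ maps the ball $\{\|Q\|_\infty\le M\}$ into itself.
By~\eqref{eq:q} and convexity, all $Q_k$ and $F_o(Q_k)$ lie in this ball, which
gives 2). By~\eqref{eq:bellman}, the entry $(s,a)$ of $F_p(Q)-Q^*$ equals
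\[
(1-d(s,a))(Q-Q^*)(s,a)
+\gamma d(s,a)\sum_{s'}P(s'|s,a)\Big(\max_{a'}Q(s',a')-\max_{a'}Q^*(s',a')\Big).
\]
Its modulus is at most $(1-(1-\gamma)d(s,a))\|Q-Q^*\|_\infty$, which gives 3).
\end{proof}

\section{Averaging approach}\label{sec:avg}

Average the observations with the step-sizes of the algorithm:
\begin{equation}\label{eq:z}
z_0:=0,\qquad z_{k+1}:=(1-\alpha_k)z_k+\alpha_k(e_{o_k}-p).
\end{equation}
We call $z_k\in\R^\Omega$ the \emph{frequency error}. Its definition does not
involve the iterates. Our change of variables is
\[
y_k:=Q_k-Q^*-F_{z_k}(Q_k).
\]

\begin{proposition}\label{prop:path}
For every sequence of observations and every $k\ge0$,
\begin{align}
\|Q_k-Q^*\|_\infty&\le\|y_k\|_\infty+M\|z_k\|_1,\label{eq:back}\\
\|y_{k+1}\|_\infty&\le(1-\lambda\alpha_k)\|y_k\|_\infty
+M\alpha_k\big(\|z_k\|_1+2\|z_{k+1}\|_1\big).\label{eq:drift}
\end{align}
\end{proposition}
\begin{proof}
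Item 2) of Lemma~\ref{lem:basic} gives~\eqref{eq:back}. By~\eqref{eq:z} and
linearity in the subscript,
\[
F_{z_{k+1}}(Q_k)=(1-\alpha_k)F_{z_k}(Q_k)+\alpha_kF_{o_k}(Q_k)-\alpha_kF_p(Q_k).
\]
Subtract this from~\eqref{eq:q}. The term $F_{o_k}(Q_k)$ cancels, and we obtain
\begin{equation}\label{eq:identity}
y_{k+1}=(1-\alpha_k)y_k+\alpha_k\big[F_p(Q_k)-Q^*\big]
+\big[F_{z_{k+1}}(Q_k)-F_{z_{k+1}}(Q_{k+1})\big].
\end{equation}
By item 3) and~\eqref{eq:back}, the first bracket has norm at most
$(1-\lambda)\|y_k\|_\infty+M\|z_k\|_1$. By items 1) and 2), the second has norm
at most $2M\alpha_k\|z_{k+1}\|_1$. This gives~\eqref{eq:drift}.
\end{proof}

\section{Analysis of frequency error}\label{sec:freq}

The law of the observations enters only through the next lemma, which is the
usual variance bound for a weighted average along a Markov chain.

\begin{lemma}\label{lem:var}
In both observation models, $\E\|z_k\|_1\le2\sqrt{N\Gamma_k\alpha_k}$ for all
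$k\ge0$.
\end{lemma}
\begin{proof}
Put $\zeta_j:=e_{o_j}-p$, so that $\|\zeta_j\|_\infty\le1$ and
$\|\zeta_j\|_1\le2$. Unrolling~\eqref{eq:z} gives
\[
z_k=\sum_{j<k}w_j\zeta_j,\qquad w_j:=\alpha_j\prod_{j<i<k}(1-\alpha_i)\ge0 .
\]
The weights sum to $1-\prod_{i<k}(1-\alpha_i)\le1$. Assumption~\ref{ass:step}
implies $\alpha_j\le2\alpha_{j+1}$ and $1-\alpha_i\le\alpha_{i+1}/\alpha_i$, so
$w_j\le2\alpha_k$ by telescoping.

We have $\E[\zeta_i^\top\zeta_i]\le2$, and we claim that
$\E[\zeta_i^\top\zeta_j]\le2\Delta_{j-i-1}$ for $i<j$. In the i.i.d.\ model both
sides vanish. In the Markovian model, condition on the trajectory up to
$(s_{i+1},a_{i+1})$, which determines $\zeta_i$. The conditional law of
$(s_j,a_j)$ is within $\ell_1$ distance $2\Delta_{j-i-1}$ of $d$. Appending the
next state by the kernel $P$ preserves this distance, so the conditional mean of
$\zeta_j$ has $\ell_1$ norm at most $2\Delta_{j-i-1}$. Since
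$\|\zeta_i\|_\infty\le1$, the claim follows.

For each $i<k$, these nonnegative bounds sum over $j<k$ to at most $2\Gamma_k$.
Hence
\[
\E\|z_k\|_2^2=\sum_{i,j<k}w_iw_j\,\E[\zeta_i^\top\zeta_j]
\le\sum_{i<k}w_i\cdot2\alpha_k\cdot2\Gamma_k\le4\Gamma_k\alpha_k .
\]
Finally, $(\E\|z_k\|_1)^2\le N\,\E\|z_k\|_2^2$ by the Cauchy--Schwarz inequality.
\end{proof}

\section{Original system}\label{sec:orig}

We return to $Q_k$ by a standard induction, of the kind used
in~\cite{nemirovski,limlee}.

\begin{theorem}\label{thm:general}
Under Assumption~\ref{ass:step}, in both observation models and for all $k\ge0$,
\[
\E\|Q_k-Q^*\|_\infty\le\sqrt{\frac{\alpha_k}{\alpha_0}}\,\|Q_0-Q^*\|_\infty
+\frac{14M}{\lambda}\sqrt{N\Gamma_k\alpha_k}.
\]
\end{theorem}
\begin{proof}
Fix $k$, and put $b:=2M\sqrt{N\Gamma_k}$ and $u_j:=\E\|y_j\|_\infty$.
Lemma~\ref{lem:var} gives $M\,\E\|z_j\|_1\le b\sqrt{\alpha_j}$ for $j\le k$.
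Taking expectations in~\eqref{eq:drift}, we get
\[
u_{j+1}\le(1-\lambda\alpha_j)u_j+3b\,\alpha_j^{3/2}\qquad(j<k).
\]
Let $L:=u_0/\sqrt{\alpha_0}+6b/\lambda$, so that $u_0\le L\sqrt{\alpha_0}$ and
$3b\le\lambda L/2$. If $j<k$ and $u_j\le L\sqrt{\alpha_j}$, then
Assumption~\ref{ass:step} yields
\[
u_{j+1}\le L\sqrt{\alpha_j}\,(1-\lambda\alpha_j/2)
\le L\,\alpha_{j+1}/\sqrt{\alpha_j}\le L\sqrt{\alpha_{j+1}} .
\]
Thus $u_k\le L\sqrt{\alpha_k}$, and~\eqref{eq:back} gives
$\E\|Q_k-Q^*\|_\infty\le(L+b)\sqrt{\alpha_k}$. It remains to note that
$u_0=\|Q_0-Q^*\|_\infty$ and $b\le b/\lambda$.
\end{proof}

Since $\Gamma_k$ is bounded, the error is $\mathcal{O}(1/\sqrt{k})$ for every
step-size $\theta/(k+\xi)$ with $2/\lambda\le\theta\le\xi$. This condition does
not involve the mixing time.

\section{Finite-time analysis under the step-size of Lim and Lee}\label{sec:main}

\subsection{Choice of step-size}
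In~\cite{limlee}, the numbers $\theta$ and $\xi$ are defined through a Lyapunov
equation. We only need to know their size. Let $D:=\operatorname{diag}(d)$, let
$P^*$ be the $n\times n$ state-action transition matrix of a greedy policy for
$Q^*$, and set
\[
T:=\gamma DP^*-D,\quad G:=\int_0^\infty e^{tT^\top}e^{tT}\,dt,\quad
B:=G^{1/2}TG^{-1/2},\quad \nu:=\min\{\lambda,\|G\|_2^{-1}\}.
\]
Thus $G$ is the positive definite solution of $GT+T^\top G=-I$. The step-size
of~\cite{limlee} is
\begin{equation}\label{eq:ll}
\alpha_k=\frac{\theta}{k+\xi},\qquad
\frac{8\|B\|_2^2}{\nu^2}\le\xi\le\frac{16\|B\|_2^2}{\nu^2},\qquad
\theta=\frac{\nu\,\xi}{2\|B\|_2^2}.
\end{equation}

\begin{lemma}\label{lem:size}
We have $4/\lambda\le\theta\le8n/\lambda$ and
$\xi\le256\,n^{9/2}(d_{\max}/\lambda)^3$.
\end{lemma}
\begin{proof}
The matrix $I+T$ is nonnegative with row sums at most $1-\lambda$, so
$\|e^{tT}\|_\infty=e^{-t}\|e^{t(I+T)}\|_\infty\le e^{-\lambda t}$. Since
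$\|\cdot\|_2\le\sqrt n\,\|\cdot\|_\infty$, this gives $\|G\|_2\le n/(2\lambda)$,
and hence $\lambda/n\le\nu\le\lambda$. The bounds on $\theta$ follow from
$4/\nu\le\theta\le8/\nu$.

If $Gv=gv$ with $\|v\|_2=1$, the Lyapunov equation gives $2g\,v^\top Tv=-1$.
Therefore $\|G^{-1}\|_2\le2\|T\|_2$, and
$\|B\|_2^2\le\|G\|_2\|G^{-1}\|_2\|T\|_2^2\le2\|T\|_2^3/\nu$. So
$\xi\le32(\|T\|_2/\nu)^3$, and we conclude with
$\|T\|_2\le2\sqrt n\,d_{\max}$ and $\nu\ge\lambda/n$.
\end{proof}

\subsection{Proof of convergence rate}
The following is \cite[Theorem~7.3]{limlee}. It is stated there with an
unspecified constant $C$, and only for $k\ge K_{\mix}$, where $K_{\mix}$ is the
least $k$ such that $t\ge2\tau^{\mix}(\alpha_t)$ for all $t\ge k$. The vector
$Q_0^L$ in the original statement is taken there to equal $Q_0$.

\begin{theorem}\label{thm:main}
Consider the Markovian model with $\|Q_0\|_\infty\le1$ and the
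step-size~\eqref{eq:ll}, where $\alpha_0\le1$. For all $k\ge0$,
\begin{equation}\label{eq:main}
\E\|Q_k-Q^*\|_\infty\le\frac{C^*}{\sqrt{k+\xi}}
+\frac{C\,n^{33/8}d_{\max}}{(1-\gamma)^4d_{\min}^3}
\sqrt{\frac{\tau^{\mix}(\alpha_k)}{k+\xi}},
\end{equation}
where $C=181$ and
\[
C^*:=C\max\left\{
\frac{n^4d_{\max}^{5/2}}{(1-\gamma)^{5/2}d_{\min}^{5/2}}\|Q_0-Q^*\|_2,\
\frac{n^{15/4}}{(1-\gamma)^4d_{\min}^3}\right\}.
\]
\end{theorem}
\begin{proof}
We have $4/\lambda\le\theta\le\xi$, so Theorem~\ref{thm:general} applies, with
$M=1/(1-\gamma)$. By Lemma~\ref{lem:size} and $N\le n^2$,
\begin{equation}\label{eq:both}
\sqrt{k+\xi}\;\E\|Q_k-Q^*\|_\infty
\le16\,n^{9/4}\Big(\frac{d_{\max}}{\lambda}\Big)^{3/2}\|Q_0-Q^*\|_\infty
+\frac{40\,n^{3/2}\sqrt{\Gamma_k}}{(1-\gamma)\lambda^{3/2}} .
\end{equation}
Let $\tau:=\tau^{\mix}(\alpha_k)$. Then $\Delta_l\le1$ for $l<\tau$ and
$\Delta_l\le\alpha_k$ for $l\ge\tau$. As $k\alpha_k\le\theta$, we get
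$\Gamma_k\le1+2\tau+2\theta\le2\tau+17n/\lambda$. The right side
of~\eqref{eq:both} is therefore at most
\[
16\,n^{9/4}\Big(\frac{d_{\max}}{\lambda}\Big)^{3/2}\|Q_0-Q^*\|_\infty
+\frac{165\,n^2}{(1-\gamma)\lambda^2}
+\frac{57\,n^{3/2}\sqrt\tau}{(1-\gamma)\lambda^{3/2}} .
\]
Now use $\lambda\le d_{\max}\le1$ and
$(1-\gamma)^4d_{\min}^3=(1-\gamma)\lambda^3$. The first two terms sum to at most
$C^*$, and the third is at most
$57\,n^{33/8}d_{\max}\sqrt\tau/((1-\gamma)\lambda^3)$.
\end{proof}

\begin{remark}[Hypotheses]
We have written out three conventions that~\cite{limlee} uses implicitly. Its
bound on the iterates (Lemma~2.3 there) uses $\alpha_k\le1$, and it applies the
reward bound to the observed rewards. Its coupling step (Lemma~7.3 there) uses
constants $m,\rho$ that are valid for every initial pair. Since~\eqref{eq:ll}
does not itself force $\alpha_0\le1$, we settle the case $\alpha_0>1$ in the
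appendix.
\end{remark}

\begin{remark}[I.i.d.\ model]
Inequality~\eqref{eq:both} also holds in the i.i.d.\ model, where $\Gamma_k=1$.
Bound the sum by twice the larger term, and use $d_{\max}\ge\lambda$ and
$d_{\max}\ge1/n$. This gives \cite[Theorem~6.1]{limlee} with its constants:
\[
\E\|Q_k-Q^*\|_\infty\le\frac1{\sqrt{k+\xi}}\max\left\{
\frac{32\,n^4d_{\max}^{5/2}}{(1-\gamma)^{5/2}d_{\min}^{5/2}}\|Q_0-Q^*\|_2,\
\frac{112\,n^{11/4}d_{\max}^{3/2}}{(1-\gamma)^{7/2}d_{\min}^{5/2}}\right\}.
\]
\end{remark}

\subsection{Comparative analysis}
The proof in~\cite{limlee} encloses $Q_k$ between two comparison systems and
transforms the lower one so that a quadratic Lyapunov function decreases. It
bounds the resulting cross term by delaying the iterate and coupling, and then
analyzes the gap between the two systems. The proofs in~\cite{chen,haque,chb}
replace the comparison systems by a smoothed Lyapunov function. They still have a
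cross term between its gradient and the noise, which they treat by a delay or by
the Poisson equation. The arguments in~\cite{qu,peng} rely on martingale
concentration. The step-size conditions in~\cite{qu,chen} involve the mixing
time, and the step-size in~\cite{peng} is constant.

The most elementary earlier argument that we know is noise
averaging~\cite{chandak}. With the weights $w_j$ of Lemma~\ref{lem:var}, its
correction term and ours are, respectively,
\[
\sum_{j<k}w_j\,(F_{o_j}-F_p)(Q_j)
\qquad\text{and}\qquad
\sum_{j<k}w_j\,(F_{o_j}-F_p)(Q_k)=F_{z_k}(Q_k).
\]
The first sum is bounded in~\cite{chandak} through the orthogonality of
martingale differences. This fails under Markovian observations, so a delay
argument or a Poisson equation would have to be added to reach
Theorem~\ref{thm:main}. The second sum is at most $M\|z_k\|_1$ in norm, however
$Q_k$ depends on the past. That additional argument is thus replaced by the last
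bracket in~\eqref{eq:identity}, which takes one Lipschitz estimate.

The simplification has a price. It uses the finiteness of $\Omega$ and produces
the factor $\sqrt N$ in Theorem~\ref{thm:general}. Our bound improves on that
of~\cite{limlee}, but it does not reach the sharp sample complexities
of~\cite{li,peng}.

\section{Conclusion}\label{sec:concl}
We have derived the finite-time bounds of Lim and Lee from one algebraic
identity, one variance bound and one scalar induction. Because
Proposition~\ref{prop:path} holds for every sequence of observations, another
sampling model would require only a new bound on the frequency error. It would be
interesting to know whether an equally short argument can give a logarithmic
dependence on $N$.

\appendix
\section{Appendix: initial step-sizes larger than one}

Nothing above depends on this appendix. It describes what happens
to~\eqref{eq:main} when the rule~\eqref{eq:ll} gives $\alpha_0>1$.

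\subsection{The bound holds with a problem-dependent constant}
Let $k_0$ be the first index with $\alpha_{k_0}\le1$. The iterates
$Q_0,\ldots,Q_{k_0}$ take only finitely many values, and
$(\alpha_k)_{k\ge k_0}$ satisfies Assumption~\ref{ass:step}.
Theorem~\ref{thm:general} allows any initial vector and any initial distribution,
so we may apply it from time $k_0$, conditionally on $o_0,\ldots,o_{k_0-1}$.
Since $\Gamma_k$ is bounded, we obtain
\[
\sup_{k\ge0}\sqrt{k+\xi}\;\E\|Q_k-Q^*\|_\infty<\infty .
\]
Hence~\eqref{eq:main} holds for all $k\ge0$, with a constant $C$ that depends on
the problem but not on $k$.

\subsection{The bound fails with an absolute constant}
Take one action and an even number $n\ge60$ of states. With $\mathbf 1$ the
all-ones vector, let
\[
P=\tfrac12I+\tfrac1{2n}\mathbf 1\mathbf 1^\top,\qquad \gamma=\tfrac12,\qquad
r=0,\qquad Q_0=\mathbf 1 .
\]
Then $Q^*=0$, $d$ is uniform, and $T$ is symmetric with eigenvalues $-1/(2n)$ and
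$-3/(4n)$. Hence $G=(-2T)^{-1}$, $B=T$ and $\nu=1/(2n)$, so~\eqref{eq:ll} allows
$\xi=18$ and $\theta=8n$.

We may take $m=1$ and $\rho=1/2$. Since $\alpha_t\ge2^{-\lfloor t/2\rfloor}$, we
have $\tau^{\mix}(\alpha_t)\le t/2$ for $t\ge2$, and so $K_{\mix}\le2$. At
$k=n/2$, the right side of~\eqref{eq:main} is at most $C$ times a polynomial
in~$n$.

On the other hand, the event $s_0=s_1=\cdots=s_k$ has probability at least
$2^{-k}$. On this event,
\[
|Q_k(s_0)|=\prod_{j<k}\Big|1-\frac{4n}{j+18}\Big|\ge4^k,
\]
because $j+18\le4n/5$ for $j<k$. Thus $\E\|Q_k-Q^*\|_\infty\ge2^{n/2}$, and no
absolute constant $C$ works for all $n$.

\end{document}
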